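# LIMITS OF ITERATIVE RECONSTRUCTION FROM IRREGULAR SAMPLES: THE CONSTANT arctan(π/2) AND A PLANAR COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Feichtinger and Gröchenig recovers a band-limited function from irregular samples by means of an arbitrary partition of unity of sufficiently small size $\delta$. We determine how large $\delta$ may be for the spectrum $[-\sigma,\sigma]$. For the ideal low-pass filter and $\sigma\delta\le\arctan(\pi/2)=1.0038\ldots$, the worst convergence factor in $L^2$ over all partitions is exactly
$$\max\Big\{2\sin\frac{\sigma\delta}{2},\ 1-\cos\sigma\delta+\frac2\pi\sin\sigma\delta\Big\}.$$
If $\sigma\delta<\arctan(\pi/2)$, suitable smooth filters give convergence in all polynomially weighted $L^p$-spaces. If $\sigma\delta>\arctan(\pi/2)$, then for every filter with spectrum in $(-3\sigma,3\sigma)$ some partition causes divergence, however strongly the iteration is damped. Earlier methods give convergence for $\sigma\delta<\pi/4$, and the Nyquist limit is $\pi/2$. Voronoi partitions are known to reach the Nyquist limit on the line. We show that this fails for a square spectrum in the plane: there is a rectangular grid, with gaps slightly below the Nyquist gap, on which the Voronoi iteration converges, but on which it diverges once further samples are added.

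**Key words.** irregular sampling, iterative reconstruction, partitions of unity, sharp constants, numerical radius, Voronoi method

**AMS(MOS) subject classifications.** 94A20, 42C15, 41A44, 47A12

**1. Introduction.** A band-limited function can be recovered from sufficiently dense irregular samples by a simple procedure. One spreads the sampling values with a partition of unity, applies a low-pass filter, and repeats both steps on the remainder. Feichtinger and Gröchenig [FG, Thm. 3.1] proved that for every compact spectrum there is a $\delta>0$ such that this procedure converges for *every* partition of unity of size $\delta$, simultaneously in a large class of function spaces. Their proof does not identify the admissible values of $\delta$. They add that the Nyquist rate suffices, at least in one dimension and for a natural partition.

This paper shows that neither qualification can be dropped, and it computes the exact price of allowing arbitrary partitions on the line.

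**1.1. The questions.** Let the spectrum be $[-\sigma,\sigma]$, and let each member of the partition be supported within distance $\delta$ of its sampling point. The samples then determine the function as soon as $\sigma\delta<\pi/2$. We ask:

(a) For which $\delta$ does the iteration converge for all such partitions, and how fast?

(b) Do Voronoi partitions still reach the Nyquist rate in two variables?

For the ideal filter, the critical value of $\sigma\delta$ in (a) is
$$t_*:=\arctan(\pi/2)=1.0038\ldots,$$
which is about $64\%$ of the Nyquist value. Below $t_*$ we find the worst rate exactly. The answer to (b) is negative for a square spectrum, even for periodic sets of stable sampling.

**1.2. The approach of this paper.** Convergence is usually proved by showing that one step of the iteration contracts the $L^2$-norm. We estimate instead the *numerical radius* of the error operator, in an inner product equivalent to that of the homogeneous Sobolev space of order $1/2$. This inner product is chosen so that the main term pairs a function with its own Hilbert transform. Jensen's inequality then replaces the function by an average over phases, and the constant $2/\pi$ appears as the mean of $|\sin|$.

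The lower bounds come from periodic partitions for which a trigonometric polynomial is an eigenfunction. In the plane the problem reduces to the sign of a $2\times2$ determinant.

**1.3. Review of the literature.** The Voronoi iteration was proposed for images by Sauer and Allebach [SA]. On the line, Gröchenig [Gr] proved that it contracts by the factor $\sigma d/\pi$ if the gaps are at most $d<\pi/\sigma$. The proof uses Wirtinger's inequality on intervals that contain their sampling points, so it does not cover general partitions.

For several variables [Gr] uses Taylor expansion, which Adcock, Gataric, and Hansen [AGH] refined. That argument works for every partition. For a spectrum in the ball of radius $\sigma$ it gives the factor $e^{\sigma\delta}-1$, hence the condition $\sigma\delta<\log2$. On the line, Kadec's expansion of $1-e^{iu\xi}$ [Ka] can be applied with $u$ depending on $x$. It gives the factor $1-\cos\sigma\delta+\sin\sigma\delta$, hence the condition $\sigma\delta<\pi/4$. We know of no better earlier bound for arbitrary partitions.

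Stability of sampling, as opposed to convergence of this algorithm, holds in every dimension under Beurling's covering condition [B], [OU]. Explicit frame bounds in the whole range are given in [AGR].

Some of our tools have precedents. Combining an averaging formula with Jensen's inequality is Zygmund's method for Bernstein's inequality [Zy, Chap. X]. A homogeneous Sobolev norm, of order one, was used for the piecewise linear iteration in [TRM]. Our passage from $L^2$ to other spaces is a spectral invariance argument in the manner of Brandenburg [Br] and Jaffard [Ja].

**1.4. A short overview.** Section 2 describes the algorithm, §3 states the results, and §4 proves them. The central estimate is Proposition 4.4.

**2. Function spaces and operators.** We put $\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and $\operatorname{spec}f=\operatorname{supp}\hat f$. For a function space $B$ on $\mathbb R^m$ and a compact set $\Omega$, let $B^\Omega=\{f\in B:\operatorname{spec}f\subseteq\Omega\}$.

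We call a Banach space $B\hookrightarrow L^1_{\rm loc}$ *admissible* if it is solid and, for some $a\ge0$,
$$\|k*f\|_B\le C_B\|f\|_B\int|k(x)|(1+|x|)^a\,dx .$$
Here solid means that $|u|\le|f|$ and $f\in B$ imply $u\in B$ and $\|u\|_B\le\|f\|_B$. The spaces $L^p_v$ with $1\le p\le\infty$ and a polynomially moderate weight $v$ are admissible.

DEFINITION 2.1. A *$\delta$-PU* is a family $\Psi=(\psi_i)$ of nonnegative measurable functions, together with a discrete family of points $(x_i)$, such that $\sum\psi_i=1$ and $\operatorname{supp}\psi_i\subseteq\{x:|x-x_i|<\delta\}$. We write
$$Sp\,f=Sp_\Psi f=\sum_i f(x_i)\psi_i .$$
The *Voronoi partition* consists of the indicator functions of the Euclidean Voronoi cells.

DEFINITION 2.2. A *filter pair* for $\Omega$ is a pair of band-limited functions $g,h$ with $\hat g=1$ on $\Omega$ and $\hat h=1$ on $\operatorname{spec}g$. Both are assumed integrable, except for the *ideal pair* $\hat g=\hat h=1_\Omega$, which is used only in $L^2$. Convolution with $g$ and $h$ is denoted by $G$ and $H$.

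For $f\in B^\Omega$ the algorithm of [FG, (3.2), (3.3)] is
$$\phi_0=Sp\,f,\qquad \phi_{k+1}=(I-Sp)H\phi_k,\qquad f^{(n)}=\sum_{k<n}G\phi_k .\tag{2.1}$$
Put $E=H(I-Sp)$. Then $H\phi_k=E^k(f-Ef)$ and $G=GH$, so
$$f-f^{(n)}=GE^nf .\tag{2.2}$$
The *damped* algorithm is obtained by replacing $Sp$ with $\mu\,Sp$ for some $\mu>0$. The *convergence factor at $f$* is $\limsup_n\|f-f^{(n)}\|_B^{1/n}$. We say that the algorithm *diverges* if this factor exceeds $1$ for some $f\in B^\Omega$.

**3. The main results.** Set
$$\rho(t)=\max\Big\{2\sin\frac t2,\ 1-\cos t+\frac2\pi\sin t\Big\},\qquad 0<t\le\frac\pi2 .$$
The first expression is the larger one for $t<4t_*-\pi=0.8739\ldots$, and the second beyond that point. The function $\rho$ is increasing, and $\rho(t_*)=1$.

**THEOREM 3.1** (The exact convergence factor). *Let $\Omega=[-\sigma,\sigma]$ and $0<\sigma\delta\le t_*$, and use the ideal pair. For every $\delta$-PU and every $f\in(L^2)^\Omega$,*
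$$\|f-f^{(n)}\|_2\le5\,\rho(\sigma\delta)^n\|f\|_2 .$$
*For every $r<\rho(\sigma\delta)$ there are a $\delta$-PU and an $f\in(L^2)^\Omega$ with convergence factor greater than $r$.*

The lower bounds hold in every dimension and for other filters as well.

**THEOREM 3.2** (Lower bounds). *Let $\Omega$ be the closed ball of radius $\sigma$ about $0$ in $\mathbb R^m$, and let $0<\sigma\delta\le\pi/2$. Fix a filter pair and $B=L^p$, where $1\le p\le\infty$ ($p=2$ for the ideal pair).*

(i) *The supremum of the convergence factors, over all $\delta$-PUs and all $f\in B^\Omega$, is at least $2\sin(\sigma\delta/2)$. In particular, some $\delta$-PU causes divergence if $\sigma\delta>\pi/3$.*

(ii) *If $\operatorname{spec}h\subseteq\{|\xi|<3\sigma\}$, this supremum is at least $\rho(\sigma\delta)$.*

(iii) *If $\operatorname{spec}h\subseteq\{|\xi|<3\sigma\}$ and $\sigma\delta>t_*$, there is a $\delta$-PU for which the damped algorithm diverges for every $\mu>0$. There are also a $\delta$-PU and a $\tau\in(0,\sigma)$ such that the spectrum of $Sp(\sin\tau x_1)$ is disjoint from $\operatorname{spec}h$.*

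The last statement says that beyond $t_*$ the filtered quasi interpolant can miss a sinusoid altogether. Below $t_*$, convergence on the line extends to all admissible spaces.

**THEOREM 3.3** (Convergence in general spaces). *Let $\Omega=[-\sigma,\sigma]$ and $\sigma\delta<\sigma'\delta<t_*$. Let $g,h$ be a filter pair of Schwartz functions with $0\le\hat h\le1$ and $\operatorname{spec}h\subseteq[-\sigma',\sigma']$. For every admissible $B$ and every $r>\rho(\sigma'\delta)$ there is a constant $C$ such that*
$$\|f-f^{(n)}\|_B\le Cr^n\|f\|_B$$
*for all $\delta$-PUs, all $f\in B^\Omega$, and all $n$.*

The same constants govern series expansions in translates of $g$. Put $D_\Psi f=\sum_i\langle f,\psi_i\rangle\delta_{x_i}$. Following [FG, Thm. 3.2 and Rem. 4.3], let $f_0=f$ and $f_{k+1}=(f_k-D_\Psi f_k)*h$.

**COROLLARY A.** *Theorems 3.1 and 3.3 remain true with $\sum_{k<n}(D_\Psi f_k)*g$ in place of $f^{(n)}$.*

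**THEOREM 3.4** (Divergence of the Voronoi method in the plane). *There are $\sigma\in(1,5/3)$ and periodic separated sets $X_0=Y\times\mathbb Z\subset X\subset\mathbb R^2$, where the gaps of $Y$ and of $\mathbb Z$ are smaller than $\pi/\sigma$, such that the following holds for $\Omega=[-\sigma,\sigma]^2$.*

(i) *For the Voronoi partition of $X_0$ and the ideal pair, the algorithm converges geometrically on $(L^2)^\Omega$. Both $X_0$ and $X$ are sets of stable sampling for $(L^2)^\Omega$.*

(ii) *For the Voronoi partition of $X$ and the ideal pair, the algorithm diverges for every damping parameter $\mu>0$. The same holds in $L^p$, $1\le p\le\infty$, for every integrable filter pair with $\operatorname{spec}h\subseteq(-5/3,5/3)^2$.*

*Remark 3.1.* The proof of (ii) also applies to $\Omega=\{|\xi_1|+|\xi_2|\le\sigma\}$. For this spectrum $X$ satisfies Beurling's condition, since its covering radius in the maximum norm is less than $\pi/(2\sigma)$. So Beurling's condition does not imply convergence of the Voronoi method.

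*Remark 3.2.* The planar example is perturbative. It does not locate the planar threshold, and it does not decide the case of a disc spectrum with Euclidean covering radius below $\pi/(2\sigma)$. On the line, we do not decide whether a filter with spectrum reaching $3\sigma$ can move the threshold from $t_*$ toward the absolute limit $\pi/3=1.047\ldots$.

**4. Proofs.** Up to and including Lemma 4.5 we take $m=1$, $\sigma=1$, and $0<\delta\le t_*$. We write $PW=(L^2)^{[-1,1]}$ and $\rho=\rho(\delta)$. For $|\xi|\le1$ put
$$s(\xi)=\frac{\sin\delta|\xi|}{\sin\delta},\qquad S(\xi)=\operatorname{sinc}\frac{\pi(1-|\xi|)}2,\qquad R_v(\xi)=1-s(\xi)-(1-\xi^2)e^{iv\xi},$$
where $\operatorname{sinc}x=x^{-1}\sin x$. Since the sine is increasing and concave on $[0,\delta]$, we have $|\xi|\le s(\xi)\le1$. Let $\nu$ be the probability measure
$$d\nu(v)=\frac{\sin(\delta-|v|)}{2(1-\cos\delta)}\,dv\quad\text{on }[-\delta,\delta].$$
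For $q\in PW$ let $q_+$ and $q_-$ be the parts with positive and negative frequencies, and put $\tilde q=i(q_+-q_-)$.

**LEMMA 4.1** (Averaging over phases). *Let $\theta\in\mathbb R$ and $c=\max\{|\sin\theta|,\frac2\pi|\cos\theta|\}$. For $q\in PW$,*
$$\int\big|\operatorname{Re}(e^{i\theta}\tilde q\,\bar q)\big|\,dx\le\frac1{2\pi}\int\big[c+2(S^{-2}-1)\big]\,|\hat q|^2d\xi .$$

*Proof.* The function
$$\Phi(z,w)=|\operatorname{Re}(e^{i\theta}w\bar z)|+\tfrac12(|z|^2+|w|^2)=\tfrac12\max_\pm|z\pm e^{i\theta}w|^2$$
is convex on $\mathbb C^2$. Define $a,b\in PW$ by $\hat a=\hat q_+/S$ and $\hat b=\hat q_-/S$. Taking Fourier transforms shows that
$$q_+(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}a(x-t)e^{it}dt,\qquad q_-(x)=\frac1\pi\int_{-\pi/2}^{\pi/2}b(x-t)e^{-it}dt .$$
Put $z_t=ae^{it}+be^{-it}$ and $w_t=i(ae^{it}-be^{-it})$. Jensen's inequality and a translation in $x$ give
$$\int\Phi(q,\tilde q)\,dx\le\int\frac1\pi\int_{-\pi/2}^{\pi/2}\Phi(z_t(x),w_t(x))\,dt\,dx .\tag{4.1}$$
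Here $\frac12(|z_t|^2+|w_t|^2)=|a|^2+|b|^2$ and
$$\operatorname{Re}(e^{i\theta}w_t\bar z_t)=-(|a|^2-|b|^2)\sin\theta-2\operatorname{Im}(a\bar be^{2it})\cos\theta .\tag{4.2}$$

For $A_0,A_1\ge0$ the mean of $|A_0+A_1\sin y|$ over a period is at most $(A_0^2+4A_1^2/\pi^2)^{1/2}$. This is clear if $A_0\ge A_1$. Otherwise write $A_0=A_1\sin\beta$ with $0\le\beta<\pi/2$. The mean then equals $\frac2\pi A_1\cos\beta+\frac{2\beta}\pi A_0$, and the claim follows from the Cauchy–Schwarz inequality and $2\beta/\pi\le\sin\beta$.

Consequently the mean in $t$ of the modulus of (4.2) is at most
$$c\big((|a|^2-|b|^2)^2+4|a|^2|b|^2\big)^{1/2}=c(|a|^2+|b|^2).$$
Since $\|\tilde q\|_2=\|q\|_2$, inequality (4.1) bounds the integral in the lemma by $(1+c)(\|a\|_2^2+\|b\|_2^2)-\|q\|_2^2$. Finally, $(1+c)S^{-2}-1\le c+2(S^{-2}-1)$, because $c\le1$ and $S\le1$. $\square$

**LEMMA 4.2** (Reduction to the extreme shifts). *If $U\in C^2[-\delta,\delta]$ and $U(0)=0$, then*
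$$\max_{|u|\le\delta}|U(u)|\le\tfrac12|U(\delta)-U(-\delta)|+(1-\cos\delta)\int|U''+U|\,d\nu .$$

*Proof.* With $F=U''+U$ we have $U(u)=U'(0)\sin u+\int_0^u\sin(u-v)F(v)\,dv$. Let $0\le u\le\delta$ and $\alpha=\sin u/\sin\delta\le1$. Eliminating $U'(0)$ by means of the values at $\pm\delta$ gives
$$U(u)=\frac\alpha2\big(U(\delta)-U(-\delta)\big)+\int_{-\delta}^\delta\Big[1_{(0,u)}(v)\sin(u-v)-\frac\alpha2\operatorname{sgn}(v)\sin(\delta-|v|)\Big]F(v)\,dv .$$
For $0<v<u$ we have $0\le\sin(u-v)\le\alpha\sin(\delta-v)$, since
$$\sin u\sin(\delta-v)-\sin\delta\sin(u-v)=\sin v\sin(\delta-u)\ge0 .$$
So the bracket has modulus at most $\frac12\sin(\delta-|v|)$. Negative $u$ are handled by reflection. $\square$

The next lemma will absorb the losses incurred in the previous two.

**LEMMA 4.3.** *For $0<|\xi|\le1$,*
$$2(S^{-2}-1)+\frac1{2s^2}\int|R_v|^2\,d\nu(v)\le\frac1s-1 .$$

*Proof.* We may assume $0<\xi<1$. Put $\eta=1-\xi$. The product formula for the sine gives
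$$\frac\xi s=\prod_{j\ge1}\Big(1-\frac{\delta^2(1-\xi^2)}{\pi^2j^2-\delta^2\xi^2}\Big)\ge1-(1-\xi^2)\sum_{j\ge1}\frac{\delta^2}{\pi^2j^2-\delta^2}.$$
The sum equals $\frac12(1-\delta\cot\delta)$ and increases with $\delta$. As $t_*\cot t_*>2/\pi$, it is less than $d:=0.182$. Hence
$$\frac1s-1\ge\frac\eta\xi\big(1-d(1+\xi)\big),\qquad 0\le1-\frac{\xi^2}s\le\eta\big(1+d\xi(1+\xi)\big).\tag{4.3}$$

Next,
$$|R_v|^2=(s-\xi^2)^2+2(1-s)(1-\xi^2)(1-\cos v\xi).$$
Since $s\ge\xi$, the last term is at most $s^2\eta^2(1+\xi)v^2$. Also, since $\delta^2<1.01$,
$$\int v^2d\nu\le\frac{\delta^4/12}{\delta^2/2-\delta^4/24}<0.185 .$$
Together with (4.3) this yields
$$\frac1{2s^2}\int|R_v|^2d\nu\le\frac{\eta^2}2\Big[\big(1+d\xi(1+\xi)\big)^2+0.185(1+\xi)\Big]\le\eta^2(0.6+0.52\xi).\tag{4.4}$$
The last step holds because the bracket is convex in $\xi$, is below $1.2$ at $\xi=0$, and is below $2.24$ at $\xi=1$.

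The Taylor coefficients of $(x/\sin x)^2=1+x^2/3+\cdots$ are nonnegative, and its value at $\pi/2$ is $\pi^2/4$. Therefore
$$2(S^{-2}-1)\le\frac{\pi^2}6\eta^2+\Big(\frac{\pi^2}3-2\Big)\eta^4\le\eta^2(1.645+1.29\eta^2).\tag{4.5}$$

By (4.3)–(4.5) it remains to check that
$$\xi\eta\,(2.245+1.29\eta^2+0.52\xi)+0.182(1+\xi)\le1 .$$
With $\xi=\frac12+y$ and $|y|\le\frac12$, the left side is
$$0.979875-0.0105y-y^2(2.505-0.77y+1.29y^2)<0.99 .\qquad\square$$

**PROPOSITION 4.4** (The main estimate). *Let $f\in PW$ and define $q$ by $\hat q=s\hat f$. For every $\theta\in\mathbb R$,*
$$\int\max_{|u|\le\delta}\Big|\operatorname{Re}\Big(e^{i\theta}\big(f(x)-f(x+u)\big)\overline{q(x)}\Big)\Big|\,dx\le\rho\,\langle f,q\rangle .\tag{4.6}$$

*Proof.* Fix $x$ and let $U(u)$ be the real part in (4.6). Define $r_v$ by $\hat r_v=R_v\hat f$. With all functions evaluated at $x$,
$$\tfrac12|U(\delta)-U(-\delta)|=\sin\delta\,|\operatorname{Re}(e^{i\theta}\tilde q\bar q)|,\qquad F(v):=(U''+U)(v)=|q|^2\cos\theta+\operatorname{Re}(e^{i\theta}r_v\bar q).$$
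For any $\gamma>0$, the inequality $2|F|\le\gamma|q|^2+F^2/(\gamma|q|^2)$ gives
$$|F(v)|\le\frac{\gamma^2+\cos^2\theta}{2\gamma}|q|^2+\frac{\cos\theta}\gamma\operatorname{Re}(e^{i\theta}r_v\bar q)+\frac{|r_v|^2}{2\gamma}.\tag{4.7}$$
This also holds where $q=0$.

The middle term of (4.7) has a nonpositive integral against $dx\,d\nu(v)$. Indeed,
$$\int(1-\xi^2)e^{iv\xi}d\nu(v)=\frac{\cos\delta\xi-\cos\delta}{1-\cos\delta},$$
and therefore
$$\int R_v\,d\nu=\frac{1-\cos\delta\xi}{1-\cos\delta}-s=s\Big(\frac{\tan(\delta|\xi|/2)}{\tan(\delta/2)}-1\Big)\le0 .$$
By Plancherel's theorem the integral in question is $\gamma^{-1}\cos^2\theta$ times a nonpositive number.

Lemmas 4.2 and 4.1 now bound the left side of (4.6) by $\frac1{2\pi}\int W|\hat f|^2d\xi$, where
$$W=Ks^2+2\sin\delta\,(S^{-2}-1)s^2+\frac{1-\cos\delta}{2\gamma}\int|R_v|^2d\nu,$$
$$K=c\sin\delta+(1-\cos\delta)\frac{\gamma^2+\cos^2\theta}{2\gamma}.$$
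We choose $\gamma$ according to which term defines $c$. If $c=|\sin\theta|$, take $\gamma=\sin(\delta/2)$. Then
$$K=\gamma\big(2\cos(\delta/2)|\sin\theta|+\gamma^2+\cos^2\theta\big)\le2\gamma\le\rho ,$$
because $2\cos(\delta/2)|\sin\theta|\le\cos^2(\delta/2)+\sin^2\theta$. Otherwise $c\le2/\pi$, and $\gamma=1$ gives $K\le\frac2\pi\sin\delta+1-\cos\delta\le\rho$.

In both cases $(1-\cos\delta)/(2\gamma)\le\sin(\delta/2)\le\rho/2$, and also $\sin\delta\le\rho$. So by Lemma 4.3,
$$W\le\rho s^2\Big[1+2(S^{-2}-1)+\frac1{2s^2}\int|R_v|^2d\nu\Big]\le\rho s .$$
This proves (4.6). $\square$

We shall use Berger's power inequality (see [Pe]): if an operator $A$ on a complex Hilbert space satisfies $|\langle Af,f\rangle|\le\rho\|f\|^2$ for all $f$, then $|\langle A^nf,f\rangle|\le\rho^n\|f\|^2$, and hence $\|A^n\|\le2\rho^n$.

**LEMMA 4.5.** *Let $H$ be a Fourier multiplier whose symbol takes values in $[0,1]$ and vanishes outside $[-1,1]$. For every $\delta$-PU, the operator $E=H(I-Sp)$ satisfies $\|E^nH\|_{L^2\to L^2}\le5\rho^n$.*

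*Proof.* Equip $PW$ with the inner product $[f_1,f_2]=\frac1{2\pi}\int s\hat f_1\overline{\hat f_2}\,d\xi$ and its norm $\|\cdot\|_s$. Since $\xi^2\le s\le1$, we have $\|f'\|_2\le\|f\|_s\le\|f\|_2$.

At each $x$, the value $(f-Sp\,f)(x)$ is a convex combination of differences $f(x)-f(x+u)$ with $|u|\le\delta$. This has two consequences. First, $|f-Sp\,f|\le|f'|*1_{[-\delta,\delta]}$, so
$$\|f-Sp\,f\|_2\le2\delta\|f\|_s .\tag{4.8}$$
Second, Proposition 4.4, used for all $\theta$, gives $|\langle f-Sp\,f,q\rangle|\le\rho\|f\|_s^2$.

Apply the last inequality to $H^{1/2}f$. For $A=H^{1/2}(I-Sp)H^{1/2}$ it yields
$$|[Af,f]|\le\rho\|H^{1/2}f\|_s^2\le\rho\|f\|_s^2 .$$
By (4.8), $A$ extends to the completion of $(PW,\|\cdot\|_s)$, where $\|A^n\|\le2\rho^n$. For $n\ge1$ we have
$$E^nH=H(I-Sp)H^{1/2}A^{n-1}H^{1/2}.$$
Thus (4.8) gives $\|E^nH\|_{L^2\to L^2}\le4\delta\rho^{n-1}$. It remains to note that $\rho\ge2\sin(\delta/2)\ge4\delta/5$. $\square$

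The next lemma converts periodic eigenfunctions into lower bounds in $L^p(\mathbb R^m)$.

**LEMMA 4.6.** *Fix a filter pair for $\Omega\subset\mathbb R^m$, an exponent $p$ as in Theorem 3.2, and a $\delta$-PU. Let $e\ne0$ be a periodic trigonometric polynomial with frequencies in the interior of $\Omega$. Suppose that $\operatorname{spec}(Sp\,e-\lambda e)$ is disjoint from $\operatorname{spec}h$. Then for every $\mu>0$ and $r<|1-\mu\lambda|$, the damped algorithm has convergence factor greater than $r$ at some $f\in(L^p)^\Omega$.*

*Proof.* Take a band-limited Schwartz function $\chi\neq0$, and put $e_\varepsilon(x)=\chi(\varepsilon x)e(x)$. For small $\varepsilon$ we have $e_\varepsilon\in(L^p)^\Omega$ and $\|e_\varepsilon\|_p\asymp\varepsilon^{-m/p}$. The hypothesis on the spectrum gives $H(\chi(\varepsilon\,\cdot)Sp\,e)=\lambda e_\varepsilon$ for small $\varepsilon$. Moreover,
$$|Sp\,e_\varepsilon(x)-\chi(\varepsilon x)Sp\,e(x)|\le\varepsilon\delta\|e\|_\infty\sup_{|u|\le\delta}|\nabla\chi(\varepsilon(x+u))| .$$
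So $E_\mu=H(I-\mu Sp)$ satisfies
$$\|E_\mu e_\varepsilon-(1-\mu\lambda)e_\varepsilon\|_p=O(\varepsilon)\|e_\varepsilon\|_p .$$
The operator $E_\mu$ is bounded on $(L^p)^{\operatorname{spec}h}$, as in [FG, Lemma 4.1], and $Ge_\varepsilon=e_\varepsilon$. Letting $\varepsilon\to0$ with $n$ fixed, we find that $GE_\mu^n$ has norm at least $|1-\mu\lambda|^n$ on $(L^p)^\Omega$. The claim follows from (2.2) and the uniform boundedness principle. $\square$

*Proof of Theorem 3.2.* It suffices to construct the partitions on the line. In $\mathbb R^m$ we take their product with a sufficiently fine cubic partition in the other variables, and we let $e$ depend on the first variable only.

Fix $0<\tau<\sigma$ and $0\le\delta'<\delta$. For a large integer $N$ put
$$\alpha=\frac\pi{2N\tau},\qquad\psi_j=1_{[j\alpha,(j+1)\alpha)},\qquad c_j=(j+\tfrac12)\alpha .$$
Any choice $x_j=c_j\pm\delta'$ gives a $\delta$-PU once $\delta'+\alpha/2<\delta$. If two points coincide, we add their functions $\psi_j$.

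(i) Take $x_j=c_j+\delta'$ and $e(x)=e^{i\tau x}$. Then $Sp\,e$ is $e$ times an $\alpha$-periodic function with mean $\lambda=e^{i\tau\delta'}\operatorname{sinc}(\tau\alpha/2)$. For large $N$ its other frequencies lie outside $\operatorname{spec}h$. Apply Lemma 4.6, and let $N\to\infty$, $\tau\to\sigma$, and $\delta'\to\delta$. In the limit $|1-\lambda|$ becomes $2\sin(\sigma\delta/2)$.

(ii) Choose $\tau$ so close to $\sigma$ that $\operatorname{spec}h\subseteq\{|\xi|<3\tau\}$. Take $e(x)=\sin\tau x$, and displace each point in the direction of the nearest zero of $e$:
$$x_j=c_j-\delta'\operatorname{sgn}(\sin2\tau c_j).$$
Almost everywhere, $Sp\,e$ is odd and changes sign under translation by $\pi/\tau$. Its Fourier series is therefore $\lambda_N(\delta')\sin\tau x$ plus terms of frequency at least $3\tau$. As $N\to\infty$, $Sp\,e$ converges boundedly almost everywhere to
$$\cos\tau\delta'\,\sin\tau x-\sin\tau\delta'\,\operatorname{sgn}(\sin2\tau x)\cos\tau x .$$
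Since $|\sin2\tau x|$ has mean $2/\pi$,
$$\lambda_N(\delta')\longrightarrow\cos\tau\delta'-\frac2\pi\sin\tau\delta' .\tag{4.9}$$
Lemma 4.6, with $\tau\to\sigma$ and $\delta'\to\delta$, gives the second expression in $\rho(\sigma\delta)$. Part (i) gives the first.

(iii) Arrange in (ii) that $t_*<\tau\delta'<\pi/2$. By (4.9), $\lambda_N(\delta')<0$ for large $N$. Then $|1-\mu\lambda_N(\delta')|>1$ for every $\mu>0$. For this $N$, the function $\lambda_N$ is continuous and $\lambda_N(0)>0$. So it vanishes at some smaller displacement, which proves the last assertion. $\square$

*Proof of Theorem 3.1.* Rescale to $\sigma=1$. The upper bound follows from (2.2) and Lemma 4.5, since $Hf=f$. The lower bound is Theorem 3.2(ii). $\square$

*Proof of Theorem 3.3.* Rescale to $\sigma'=1$, so that $\rho=\rho(\sigma'\delta)$. All constants below are independent of $n$ and $\Psi$. Choose a Schwartz function $h_1$ with $\hat h_1=1$ on $[-1,1]$, and let $H_1$ be convolution with $h_1$. Put $T=EH_1$. Since $H_1E=E$, we have $T^n=E^nH_1$, and the kernel of $T^n$ is
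$$k_n(\cdot,y)=E^{n-1}H(I-Sp)\big(h_1(\cdot-y)\big).$$
By Lemma 4.5, $\|k_n(\cdot,y)\|_2\le C\rho^n$. This function has spectrum in $[-1,1]$, so also $|k_n(x,y)|\le C\rho^n$.

Fix $N>a+1$ and put
$$M_n=\sup_{\Psi,x,y}(1+|x-y|)^N|k_n(x,y)| .$$
The rapid decay of $h$ and $h_1$ shows that $M_1<\infty$. Composing kernels gives $M_{n+l}\le CM_nM_l$, so $M=\lim M_n^{1/n}$ exists. The integral of $|k_n|$ in either variable is at most
$$\int\min\{C\rho^n,M_n|z|^{-N}\}\,dz\le C\rho^{n(1-1/N)}M_n^{1/N}.$$
From $(1+|x-y|)^N\le2^N\big((1+|x-z|)^N+(1+|z-y|)^N\big)$ we then obtain
$$M_{2n}\le CM_n^{1+1/N}\rho^{n(1-1/N)} .$$
Taking $n$th roots gives $M^2\le M^{1+1/N}\rho^{1-1/N}$, that is, $M\le\rho$. Hence for $r>\rho$,
$$|k_n(x,y)|\le Cr^n(1+|x-y|)^{-N}.\tag{4.10}$$
As $B$ is admissible, $\|T^n\|_{B\to B}\le Cr^n$. For $f\in B^\Omega$ we have $E^nf=T^nf$, and (2.2) completes the proof. $\square$

*Proof of Corollary A.* Telescoping shows that the error of the $n$th expansion is $Gf_n$, where $f_n=(H(I-D_\Psi))^nHf$. The operator on the right is the adjoint of $E^nH$. For the ideal pair it therefore has the same norm as $E^n$ on $(L^2)^\Omega$. The upper and lower norm bounds obtained in Lemmas 4.5 and 4.6 then give both parts of Theorem 3.1. For smooth filters $E^nH=T^nH$, and the bound (4.10) is symmetric in $x$ and $y$. $\square$

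*Proof of Theorem 3.4.* Write $(x,y)$ for points of the plane. For small $\varepsilon,\beta\ge0$ put
$$Y_\beta=\{\pm\beta\}+\pi\mathbb Z,\qquad X(\varepsilon,\beta)=(Y_\beta\times\mathbb Z)\cup\Big(\big(\{\pm(\pi+\varepsilon)\}+3\pi\mathbb Z\big)\times(\mathbb Z+\tfrac12)\Big).$$
This set has period $1$ in $y$, and it is symmetric about the lines $x=0$ and $x=3\pi/2$. Let $Sp$ belong to its Voronoi partition.

Put $e_1=\sin x$ and $e_2=\sin(x/3)$. Almost everywhere, $Sp\,e_j$ is odd in $x$, changes sign under $x\mapsto x+3\pi$, and has period $1$ in $y$. Its frequencies are thus of the form $(k/3,2\pi l)$ with $k$ odd. Its part with frequencies in $(-5/3,5/3)^2$ is a real combination $Ae_j$ of $e_1$ and $e_2$. Up to transposition and a positive factor, the matrix of $A$ is
$$a_{jk}(\varepsilon,\beta)=\int_Q(Sp\,e_j)\,e_k,\qquad Q=[0,3\pi/2]\times(\mathbb R/\mathbb Z).$$
Nearest points are unique almost everywhere, so these entries are continuous in $(\varepsilon,\beta)$ by dominated convergence.

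First let $\beta=0$. By the two symmetries, $Q$ is covered by the cells of $(0,0)$, $(\pi,0)$, and $(\pi+\varepsilon,\frac12)$. Call the last two cells $V$ and $V'$; they lie in $Q$. Since $e_j(0)=0$,
$$a_{jk}=e_j(\pi)\int_Ve_k+e_j(\pi+\varepsilon)\int_{V'}e_k .$$
This is a product of two matrices, and so
$$\det(a_{jk})=\frac{\sqrt3}2\,J(\varepsilon)\sin\varepsilon,\qquad J(\varepsilon)=\int_Ve_1\int_{V'}e_2-\int_Ve_2\int_{V'}e_1 .\tag{4.11}$$

At $\varepsilon=0$ the sampling set is part of the grid $\pi\mathbb Z\times\frac12\mathbb Z$. All four grid neighbors of $(\pi,0)$ are present. Of the neighbors of $(\pi,\frac12)$, only $(0,\frac12)$ is missing. Therefore
$$V=[\tfrac\pi2,\tfrac{3\pi}2]\times[-\tfrac14,\tfrac14],\qquad V'=\big([\tfrac\pi2,\tfrac{3\pi}2]\times[\tfrac14,\tfrac34]\big)\cup\Delta ,$$
where $\Delta$ has positive area and lies in the strip $0\le x<\pi/2$. It follows that
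$$\int_Ve_1=0,\qquad\int_Ve_2>0,\qquad\int_{V'}e_1=\int_\Delta\sin x>0 .$$
Hence $J(0)<0$. As $J$ is continuous, the determinant (4.11) is negative for some small $\varepsilon>0$. Fix this $\varepsilon$, and then fix $\beta\in(0,1/2)$ so small that the determinant is still negative. The real $2\times2$ matrix of $A$ then has a negative eigenvalue $\lambda$.

Put $X=X(\varepsilon,\beta)$ and $Y=Y_\beta$. The largest gap of $Y$ is $\pi-2\beta$. Choose $1<\sigma<\pi/(\pi-2\beta)$, so that $\sigma<5/3$ and the gap conditions hold. An eigenfunction of $A$ for $\lambda$ has its frequencies in the interior of $\Omega$. Since $|1-\mu\lambda|>1$ for all $\mu>0$, Lemma 4.6 proves (ii).

For (i), the Voronoi cells of $X_0$ are products of intervals. Thus $H\,Sp=A_1\otimes A_2$ on $(L^2)^\Omega$, where $A_1$ and $A_2$ are the filtered Voronoi operators of $Y$ and $\mathbb Z$. The theorem of [Gr] quoted in §1.3 gives
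$$\|I-A_1\|\le\kappa:=\sigma(\pi-2\beta)/\pi<1 .$$
The operator $A_2$ is the multiplier $b(\xi_2)=\operatorname{sinc}(\xi_2/2)$, with values in $[2/\pi,1]$. For fixed $\xi_2$ we have $I-bA_1=(1-b)I+b(I-A_1)$, so
$$\|E\|\le1-\tfrac2\pi(1-\kappa)<1 .$$
This gives geometric convergence. It also gives
$$\|f\|_2^2\le C\|Sp\,f\|_2^2\le C'\sum_{z\in X_0}|f(z)|^2\qquad\text{for }f\in(L^2)^\Omega .$$
Since $X\supset X_0$ is separated, both are sets of stable sampling. $\square$
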